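# A Tight Worst-Case Size Bound for Linear Formulations of Zero-Inventory Ordering with a Limited Number of Setups

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study economic lot sizing with $n$ periods and at most $R$ setups, a problem proposed as an application of ranking zero-inventory ordering policies. Its convex hull has a flow formulation with $O(n^2R)$ inequalities. We prove that this size is optimal in the worst case over the demands. If $5\le R\le n/2$ and the demand grows by at least a fixed factor $\lambda>1$ per period, then every linear formulation that is exact for all nonnegative costs has $\Omega(n^2R)$ inequalities, whatever auxiliary variables it uses. The proof needs no complexity assumption.

Keywords: Economic lot sizing; Zero-inventory ordering policies; Cardinality constraint; Extension complexity.

The Economic Lot Sizing (ELS) problem of Wagner and Whitin (1958) asks for a cheapest production plan meeting known demands over $n$ periods. Some optimal plan is a zero-inventory ordering (ZIO) policy, that is, it produces only when the stock is empty. The problem is solvable in $O(n\log n)$ time (see Wagelmans et al. (1992)) and has an exact linear formulation with $O(n^2)$ inequalities (see Eppen and Martin (1987)).

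Sedeño-Noda (n.d.) presents an $O(Kn^2)$ method for ranking the $K$ best ZIO policies. As an application, he proposes to solve the ELS problem with at most $R$ setups by ranking policies until one respects the limit. This can require $K>2^R$, as we show in Section 2. Counting setups in a flow network gives instead a linear program of size $O(n^2R)$. We ask how much further this size can be reduced.

For special costs, the factor $R$ is unnecessary. Aghezzaf and Wolsey (1992), in the work closest to ours, add a cardinality constraint to the convex hull of the ELS problem. They show that the resulting linear program has an integral optimum when the production costs are nonincreasing. Such costs are also covered by the $O(n\log n)$ algorithm of Chi and Lian (2026) for paths with a fixed number of arcs in Monge graphs.

Known lower bounds concern other resources. Dey and Shah (2022) bound the size of branch-and-bound trees for lot sizing. Kociumaka and Polak (2023) bound the time needed to find shortest paths with a limited number of arcs in general graphs, under hypotheses since refuted by Alman and Vassilevska Williams (2026). We know of no published superlinear lower bound on the formulation size for lot sizing with a limited number of setups.

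We prove that, for $5\le R\le n/2$ and geometrically growing demands such as $d_i=2^i$, the smallest linear formulation that is exact for all nonnegative costs has $\Theta(n^2R)$ inequalities. Thus a single cardinality constraint can raise the size from $O(n^2)$ to $\Theta(n^3)$.

Section 1 defines the problem and gives the upper bound. Section 2 builds $\Omega(n^2R)$ policies that are simultaneously optimal. Section 3 introduces inequalities that distinguish these policies, and Section 4 derives the lower bound from them. Section 5 discusses the scope of the result.

## 1. The Economic Lot Sizing problem with a limited number of setups.

Period $i$ has demand $d_i>0$, marginal production cost $p_i\ge0$, unit holding cost $h_i\ge0$ and setup cost $f_i\ge0$. Write $D_i=d_1+\dots+d_{i-1}$ for the demand before period $i$, and $[m]=\{1,\dots,m\}$. With production $x_i$, final inventory $I_i$ and setup variable $y_i$ in period $i$, the problem is:

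$$
\begin{aligned}
\text{Minimize }\ & \sum_{i=1}^n (p_ix_i+h_iI_i+f_iy_i) && &&(1)\\
\text{subject to }\ & x_i+I_{i-1}-I_i=d_i, && i\in[n] &&(2)\\
& x_i\le (D_{n+1}-D_i)\,y_i, && i\in[n] &&(3)\\
& I_0=I_n=0 && &&(4)\\
& x_i\ge0,\ I_i\ge0,\ y_i\in\{0,1\}, && i\in[n] &&(5)\\
& \sum_{i=1}^n y_i\le R. && &&(6)
\end{aligned}
$$

We identify a ZIO policy with its set $T\subseteq[n]$ of production periods, where $1\in T$. For $i\in T$, let $\operatorname{next}(i)$ be the following element of $T\cup\{n+1\}$. The policy has $y_i=1$ and $x_i=D_{\operatorname{next}(i)}-D_i$ for $i\in T$, and $x_i=y_i=0$ otherwise. It is *feasible* if $|T|\le R$.

For fixed $y$, constraints (2)–(5) define an uncapacitated flow polytope, whose vertices satisfy $x_iI_{i-1}=0$ for all $i$ (see Zangwill (1968)). Deleting a setup without production does not increase the cost. Hence some feasible ZIO policy solves (1)–(6).

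**Definition 1.** Fix $n$, $R$ and the demands. A *linear formulation* is a real system $W\xi\ge w$, $W'\xi=w'$, where $\xi$ consists of $(x,I,y)$ and any number of auxiliary variables, such that:

(i) every feasible ZIO policy extends to a solution of the system;

(ii) for all nonnegative costs, the minimum of (1) over the system equals the optimal value of (1)–(6).

Its *size* is its number of inequalities.

The system may depend on the demands in any way, but not on the costs. Every system that projects onto the convex hull of (2)–(6) is a linear formulation. The least size of such a system is the *extension complexity* of that hull. The following upper bound is standard.

**Lemma 1.** For all positive demands, the convex hull of (2)–(6) has extension complexity $O(n^2R)$.

Proof. Take nodes $(i,j,k)$ with $1\le i\le j\le n+1$ and $0\le k\le R$. Such a node means that period $i$ starts with stock $D_j-D_i$ after $k$ setups. For $i\le n$, include the following arcs whenever their heads exist.

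- If $j>i$, arcs lead to $(i+1,j,k+y_i)$ for $y_i\in\{0,1\}$, and carry $x_i=0$.
- If $j=i$, arcs lead to $(i+1,j',k+1)$ for $j'>i$, and carry $y_i=1$ and $x_i=D_{j'}-D_i$.

There are $O(n^2R)$ arcs. The paths from $(1,1,0)$ to the nodes $(n+1,n+1,k)$ correspond to the solutions of (2)–(6) with $x_iI_{i-1}=0$ for all $i$. These solutions generate the convex hull. The polytope of unit flows therefore projects onto it, and has one inequality per arc. ∎

The lower bound uses the following condition on the demands.

**Definition 2.** For an integer $g\ge1$, the demands are *$g$-doubling* if $D_{i+g}\ge2D_i$ for $1\le i\le n-g$.

If $d_{i+1}\ge\lambda d_i$ for all $i$, where $\lambda>1$, then $D_{i+1}\ge\lambda D_i$. Such demands are $g$-doubling with $g=\lceil1/\log_2\lambda\rceil$.

## 2. Building a family of alternative best ZIO policies.

We first show that the best ZIO policies can reproduce the paths of an acyclic network. Consider a network on the nodes $0,\dots,H$ with $n$ arcs, possibly parallel, each directed from a smaller to a larger node. Suppose that exactly one arc leaves node $0$, and that at least one leaves every node other than $H$. Number the arcs $1,\dots,n$ by nondecreasing tail, identify arc $i$ with period $i$, and set $\operatorname{tail}(n+1)=H$.

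**Lemma 2.** For all positive demands, there are costs $p_i>0$, $f_i\ge0$ and $h_i=0$ for which the optimal ZIO policies of (1)–(5) are exactly the arc sets of the paths from $0$ to $H$.

Proof. For a node $v$ and $j\in[n+1]$, define

$$
\Phi_v(j)=\sum_{i<j}d_i\big(\operatorname{tail}(i)+\operatorname{tail}(i+1)-2v\big),\qquad
\Delta_v(j)=\Phi_v(j)-\min_{j'}\Phi_v(j').
$$

Consecutive tails differ by at most one. Thus the $i$th summand is negative if $\operatorname{tail}(i)<v$, positive if $\operatorname{tail}(i+1)>v$, and zero otherwise. It follows that $\Delta_v(j)\ge0$, with equality exactly when $\operatorname{tail}(j)=v$.

For an arc $i$ with head $v$, set $p_i=2(H-v)+1$ and $f_i=\Delta_v(i)$. Since $\Phi_v(j)=\Phi_0(j)-2vD_j$, a lot covering periods $i,\dots,j-1$ costs

$$
f_i+p_i(D_j-D_i)=\Delta_v(j)+\Phi_0(i)-\Phi_0(j)+(2H+1)(D_j-D_i).
$$

All terms on the right except the first telescope over a policy. Hence a policy $T$ costs a constant plus $\sum_{i\in T}\Delta_{\operatorname{head}(i)}(\operatorname{next}(i))$. This sum vanishes exactly when $T$ is a path from $0$ to $H$, and such a path exists. ∎

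For example, take one arc followed by $R$ pairs of parallel arcs in series. The resulting instance has $2R+1$ periods and $2^R$ best policies, each with $R+1$ setups. A ranking lists all of them before any feasible policy.

From now on, assume $5\le R\le n/2$. Let $r=\lceil R/12\rceil$ and $m_3=r$. Split $n-R-3r+5$ as evenly as possible into two integers $m_1$ and $m_2$. Their sum exceeds $3n/8+2$, so both are at least $3n/16$. Therefore

$$
X=[m_1]\times[m_2]\times[m_3]\quad\text{satisfies}\quad |X|\ge n^2R/342. \tag{7}
$$

We use the network formed by:

- a chain of $R-r-3\ge1$ arcs from node $0$ to a node $s_1$;
- a chain $s_1\to\dots\to s_r$;
- an arc $i_0(u)$ from $s_u$ to a node $v_1$, for each $u\in[r]$;
- parallel arcs $i_1(u)$ from $v_1$ to $v_2$, for $u\in[m_1]$;
- parallel arcs $i_2(u)$ from $v_2$ to $v_3$, for $u\in[m_2]$;
- an arc $i_3(u)$ from $v_3$ to a node $s'_u$, for each $u\in[r]$;
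- a chain $s'_1\to\dots\to s'_r=H$.

It has exactly $n$ arcs. For each $t\in[3]$, the arcs $i_t(1),\dots,i_t(m_t)$ share their tail, and we number them consecutively in this order. The two chains on $r$ nodes let the limit on the number of arcs tie an early choice to a late one. This device is taken from Kociumaka and Polak (2023).

For $b=(b_1,b_2,b_3)\in X$, put $b_0=b_3$. Let $T_b$ be the policy given by the path through the four successive arcs $i_0(b_0),i_1(b_1),i_2(b_2),i_3(b_3)$.

**Lemma 3.** There is a cost function $C^*$ with $p_i>0$, $f_i>0$ and $h_i=0$ whose optimal feasible ZIO policies are exactly the policies $T_b$, $b\in X$.

Proof. A path through $i_0(u)$ and $i_3(u')$ has $R+u-u'$ arcs, so it is feasible exactly when $u\le u'$.

Let $C^1$ charge $1$ for every setup, an additional $2(r-u)$ for a setup in period $i_0(u)$, and an additional $2u'$ for a setup in period $i_3(u')$. Under $C^1$, the path costs $R+2r+u'-u$. Among feasible paths, this is least exactly when $u=u'$.

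Take $C^*=MC^0+C^1$, where $C^0$ is the cost function of Lemma 2 and $M$ is sufficiently large. ∎

## 3. Inequalities that distinguish the policies.

Let $\omega$ be a vector of bits $\omega_{t,u}$, one for each $t\in[3]$ and $u\in[m_t]$. For every $a\in X$ and every $\omega$, we define a function $S_{a,\omega}$ on $X$. First measure cumulative demand relative to $a$:

$$
z_t(u)=\frac{D_{i_t(u)}}{D_{i_t(a_t)}}-1 .
$$

This number exceeds $-1$ and has the sign of $u-a_t$. Next, give each pair $(t,u)$ a type, a weight $\varphi_t(u)$ and a slope $\sigma_t(u)$ according to Table 1.

| Type | Condition | $\varphi_t(u)$ | $\sigma_t(u)$ | Lower bound on $z_t(u)$ |
|---|---|---|---|---|
| A | $u<a_t$ and $\omega_{t,u}=1$ | $3$ | $4$ | $-1$ |
| B | $u<a_t$ and $\omega_{t,u}=0$ | $4$ | $0$ | $-1$ |
| U | $z_t(u)\ge1$ and $\omega_{t,u}=1$ | $-3$ | $3$ | $1$ |
| N | all other cases | $0$ | $0$ | $0$ |

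Table 1. The four types.

With $\sigma_0=\sigma_3$ and $b_0=b_3$, define

$$
S_{a,\omega}(b)=3+\sum_{t=1}^{3}\Big(\varphi_t(b_t)+\sigma_{t-1}(b_{t-1})\,z_t(b_t)\Big). \tag{8}
$$

If only type N with $z=0$ and type U with $z=1$ occur, then $S_{a,\omega}\ge0$ is a triangle inequality of the Boolean quadric polytope (see Padberg (1989)). Types A and B extend it to earlier periods.

**Lemma 4.** For all $a$ and $\omega$:

(a) there is a linear function of $(x,y)$ whose value at $T_b$ is $S_{a,\omega}(b)-3$ for every $b\in X$;

(b) $S_{a,\omega}(a)=3$, and $S_{a,\omega}(b)\ge0$ for every $b\in X$.

Proof. (a) At $T_b$, we have $\varphi_t(b_t)=\sum_u\varphi_t(u)\,y_{i_t(u)}$. Now let $i=i_{t-1}(u)$. If $u=b_{t-1}$, then $y_i=1$ and $x_i=D_{i_t(b_t)}-D_i$. Otherwise $x_i=y_i=0$. Thus the linear expression

$$
\frac{x_i+D_iy_i}{D_{i_t(a_t)}}-y_i
$$

equals $z_t(b_t)$ in the first case and $0$ in the second. Multiplying it by $\sigma_{t-1}(u)$ and summing over $u$ gives the product in (8).

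(b) For $b=a$, all three types are N, so the value is $3$.

For general $b$, the slopes are nonnegative, so replacing $z_t(b_t)$ by its lower bound from Table 1 cannot increase the $t$th summand. This gives Table 2.

| Type of $b_{t-1}$ | $b_t$ of type N | $b_t$ of type U | $b_t$ of type A | $b_t$ of type B |
|---|---|---|---|---|
| N or B | $0$ | $-3$ | $3$ | $4$ |
| U | $0$ | $0$ | $0$ | $1$ |
| A | $0$ | $1$ | $-1$ | $0$ |

Table 2. Lower bounds on the $t$th summand of (8).

The entry $-3$ requires an N or a B followed by a U. This happens at most once in a cyclic sequence of three types. When it happens, at most one type is A, so the other two entries are nonnegative. When it does not happen, all three entries are at least $-1$. In both cases the sum is at least $-3$. ∎

Doubling demands place all periods well before $i_t(a_t)$ close to $z=-1$. This lets suitable bits make (8) nearly zero. For an integer $q\ge1$, call two distinct points $a,b\in X$ *$q$-separated* if, for each $t$, either $a_t=b_t$ or $|a_t-b_t|\ge qg$.

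**Lemma 5.** Let the demands be $g$-doubling. For each ordered pair of distinct points $a,b\in X$, there is a set $E(a,b)$ of bit vectors, defined by prescribing only the bits $\omega_{t,b_t}$ with $b_t\ne a_t$, such that the following holds. If $a$ and $b$ are $q$-separated, $\omega\in E(a,b)$ and $\omega'\in E(b,a)$, then

$$
S_{a,\omega}(b)\,S_{b,\omega'}(a)\le180\cdot2^{-q}.
$$

Proof. If the sign vector of $b-a$ is a cyclic shift of a row of Table 3, prescribe the correspondingly shifted bits of that row. Otherwise, prescribe $\omega_{t,b_t}=0$ whenever $b_t\neq a_t$.

| Signs of $b-a$ | Bits $\omega_{t,b_t}$ | Types | $S_{a,\omega}(b)$ |
|---|---|---|---|
| $(+,0,0)$ | $(1,\cdot,\cdot)$ | U, N, N | $0$ |
| $(+,+,0)$ | $(0,1,\cdot)$ | N, U, N | $0$ |
| $(+,-,0)$ | $(1,1,\cdot)$ | U, A, N | $3(1+z_2)$ |
| $(+,-,-)$ | $(1,1,0)$ | U, A, B | $3(1+z_2)+4(1+z_3)$ |
| $(-,-,-)$ | $(1,1,1)$ | A, A, A | $4\sum_t(1+z_t)$ |

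Table 3. Prescribed bits and the resulting values for separated points. Here $z_t=z_t(b_t)$, and a dot marks a free bit.

The rows have 13 distinct cyclic shifts, and their negatives are the other 13 nonzero sign vectors. After exchanging $a$ and $b$ if necessary, we may therefore assume that the table covers $b-a$ and does not cover $a-b$.

Let $a$ and $b$ be $q$-separated. By Definition 2, $b_t>a_t$ implies $z_t\ge1$, and $b_t<a_t$ implies $0<1+z_t\le2^{-q}$. Also, $b_t=a_t$ implies $z_t=0$. Hence the types are those in the third column, and substitution in (8) gives the fourth. Formula (8) is cyclically symmetric, so the same computation applies to shifted rows. Thus $S_{a,\omega}(b)\le12\cdot2^{-q}$.

In $S_{b,\omega'}(a)$, the prescribed bits are zero, so every type is N or B. All slopes vanish and all weights are at most $4$. Thus $S_{b,\omega'}(a)\le15$. Both values are nonnegative by Lemma 4, and the claim follows. ∎

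## 4. A lower bound on the size of linear formulations.

Following Yannakakis (1991), we use a formulation to write $S_{a,\omega}(b)$ as a sum of nonnegative products, one for each inequality. Braun et al. (2015) extend this principle to restricted families of objectives. We then bound the contribution of each product to the entries with $b=a$, as in the hyperplane separation method (see Rothvoss (2017)).

Call $Y\subseteq X$ a *sunflower* if each of the three coordinates is either constant or injective on $Y$. Erdős and Rado (1960) proved that any family of more than $6k^3$ three-element sets contains $k+1$ sets whose pairwise intersections all coincide. Apply this to the sets $\{(1,a_1),(2,a_2),(3,a_3)\}$. It shows that a subset of $X$ whose sunflowers all have at most $k$ points has at most $6k^3$ points.

Below, probabilities and expectations refer to a uniformly random $\omega$.

**Lemma 6.** There is an absolute constant $c_0$ with the following property. Let the demands be $g$-doubling, and let $\alpha$ and $\beta$ be nonnegative functions such that $\alpha(a,\omega)\beta(b)\le S_{a,\omega}(b)$ for all $a$, $b$ and $\omega$. Then

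$$
\sum_{a\in X}\mathbb E\big[\alpha(a,\omega)\beta(a)\big]\le c_0\,g^3 .
$$

Proof. Put $\mu(a)=\mathbb E[\alpha(a,\omega)\beta(a)]$. Fix an integer $j\ge1$, and define

$$
X_j=\{a\in X:\mu(a)\ge4\cdot2^{-j}\},\qquad
G_a=\{\omega:\alpha(a,\omega)\beta(a)\ge2^{-j}\}.
$$

By Lemma 4, $\alpha(a,\omega)\beta(a)\le3$, so $\mu(a)\le2^{-j}+3\Pr(G_a)$. Consequently, $\Pr(G_a)\ge2^{-j}$ for every $a\in X_j$.

Let $Y\subseteq X_j$ be a sunflower with $k$ points, and set $q=2j+8$. We count two kinds of unordered pairs in $Y$.

First, say that $a$ *misses* $b$ if $G_a\cap E(a,b)=\emptyset$. Fix $a\in Y$. Because $Y$ is a sunflower, the events $E(a,b)$, $b\in Y\setminus\{a\}$, involve disjoint sets of bits. They are therefore independent, and each has probability at least $1/8$. If $a$ misses $\ell$ points, then

$$
2^{-j}\le\Pr(G_a)\le(7/8)^{\ell},
$$

which gives $\ell\le6j$. So there are at most $6jk$ pairs in which one point misses the other.

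Second, each nonconstant coordinate is injective on $Y$. Thus a point fails to be $q$-separated from at most $6qg$ other points of $Y$. So at most $3qgk$ pairs are not $q$-separated.

Suppose that $k>1+12j+6qg$. Then $\binom k2>6jk+3qgk$, so some pair $a,b$ is of neither kind. Choose $\omega\in G_a\cap E(a,b)$ and $\omega'\in G_b\cap E(b,a)$. By Lemma 5,

$$
\begin{aligned}
2^{-2j}&\le\alpha(a,\omega)\beta(a)\cdot\alpha(b,\omega')\beta(b)\\
&=\alpha(a,\omega)\beta(b)\cdot\alpha(b,\omega')\beta(a)\\
&\le S_{a,\omega}(b)\,S_{b,\omega'}(a)\le\tfrac{180}{256}\,2^{-2j},
\end{aligned}
$$

a contradiction. Hence $k\le1+12j+6(2j+8)g\le73jg$. The Erdős–Rado bound now gives $|X_j|\le6(73jg)^3$.

Finally, if $\mu(a)>0$ and $j\ge1$ is least with $a\in X_j$, then $\mu(a)<8\cdot2^{-j}$. For $j=1$, this holds because $\mu(a)\le3$. Therefore

$$
\sum_{a\in X}\mu(a)\le\sum_{j\ge1}8\cdot2^{-j}\,|X_j|\le48\cdot73^3\,g^3\sum_{j\ge1}j^32^{-j},
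$$

and the last series converges. ∎

**Theorem 1.** There is an absolute constant $c>0$ such that, for $5\le R\le n/2$ and all positive $g$-doubling demands, every linear formulation of (1)–(6) has size at least $c\,n^2R/g^3-1$.

Proof. Let $W\xi\ge w$, $W'\xi=w'$ be a linear formulation of size $s$. By Definition 1(i), each $T_b$ extends to a solution $\xi_b$. Write

$$
\big(\beta_1(b),\dots,\beta_s(b)\big)=W\xi_b-w\ge0 .
$$

Fix $a$ and $\omega$. Let $C$ be the sum of $MC^*$ and the linear function of Lemma 4(a). For sufficiently large $M$, the production and setup costs of $C$ are positive, and its holding costs are zero. By Lemma 3, $M$ can also be chosen so large that some $T_b$ solves (1)–(6) under $C$. If $C_{\min}$ denotes the optimal value, then

$$
C(T_b)-C_{\min}=S_{a,\omega}(b)-\min_{b'\in X}S_{a,\omega}(b')\qquad\text{for all }b\in X.
$$

By Definition 1(ii), $C_{\min}$ is also the minimum of $C$ over the formulation. Linear programming duality gives multipliers $\alpha_1(a,\omega),\dots,\alpha_s(a,\omega)\ge0$ such that every solution $\xi$ satisfies

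$$
C(\xi)-C_{\min}=\sum_{k=1}^s\alpha_k(a,\omega)\,(W\xi-w)_k .
$$

Set $\beta_0(b)=1$ and $\alpha_0(a,\omega)=\min_{b'}S_{a,\omega}(b')$, which is nonnegative by Lemma 4. Taking $\xi=\xi_b$, we obtain

$$
S_{a,\omega}(b)=\sum_{k=0}^s\alpha_k(a,\omega)\,\beta_k(b)\qquad\text{for all }a,b,\omega .
$$

All terms are nonnegative, so Lemma 6 applies to each pair $\alpha_k,\beta_k$. Put $b=a$, average over $\omega$ and sum over $a$. Since $S_{a,\omega}(a)=3$, this gives

$$
3|X|\le(s+1)\,c_0\,g^3 .
$$

The theorem follows from (7). ∎

Combining Theorem 1 with Lemma 1 and the remark after Definition 2, we obtain the tight bound.

**Theorem 2.** Fix $\lambda>1$. Let $5\le R\le n/2$, and let the demands be positive with $d_{i+1}\ge\lambda d_i$ for all $i<n$. Then the least size of a linear formulation of (1)–(6) and the extension complexity of the convex hull of (2)–(6) are both $\Theta(n^2R)$. The implied constants depend only on $\lambda$.

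## 5. Conclusions.

Ranking may list $2^R$ ZIO policies before it meets a limit of $R$ setups, whereas a linear program with $O(n^2R)$ inequalities always solves the limited problem. For $5\le R\le n/2$, no linear formulation improves on this size by more than a constant factor in the worst case. In particular, $d_i=2^i$ and $R=\lfloor n/2\rfloor$ require $\Theta(n^3)$ inequalities, although $O(n^2)$ suffice without constraint (6). Hence the quadratic size that follows from Aghezzaf and Wolsey (1992) for nonincreasing production costs cannot be achieved for general costs by any reformulation.

The bound concerns formulation size and does not bound running time. Indeed, one pass of the geometric method of Wagelmans et al. (1992) for each number of setups solves (1)–(6) in $O(nR\log n)$ arithmetic operations.

The growth of the demands is used only through Lemma 5. We have not determined whether $\Omega(n^2R)$ inequalities are also necessary for constant or polynomially bounded integer demands.

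## References.

Aghezzaf, E. H., Wolsey, L. A., 1992. Lot-sizing polyhedra with a cardinality constraint. Operations Research Letters 11 (1), 13-18.

Alman, J., Vassilevska Williams, V., 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Braun, G., Fiorini, S., Pokutta, S., Steurer, D., 2015. Approximation limits of linear programs (beyond hierarchies). Mathematics of Operations Research 40 (3), 756-772.

Chi, S., Lian, J., 2026. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194.

Dey, S. S., Shah, P., 2022. Lower bound on size of branch-and-bound trees for solving lot-sizing problem. Operations Research Letters 50 (5), 430-433.

Eppen, G. D., Martin, R. K., 1987. Solving multi-item capacitated lot-sizing problems using variable redefinition. Operations Research 35 (6), 832-848.

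Erdős, P., Rado, R., 1960. Intersection theorems for systems of sets. Journal of the London Mathematical Society 35, 85-90.

Kociumaka, T., Polak, A., 2023. Bellman–Ford is optimal for shortest hop-bounded paths. European Symposium on Algorithms. arXiv:2211.07325.

Padberg, M., 1989. The Boolean quadric polytope: some characteristics, facets and relatives. Mathematical Programming 45, 139-172.

Rothvoss, T., 2017. The matching polytope has exponential extension complexity. Journal of the ACM 64 (6), Article 41.

Sedeño-Noda, A., n.d. Ranking zero-inventory ordering policies. Manuscript, Universidad de La Laguna.

Wagelmans, A. P. M., Van Hoesel, S. P. M., Kolen, A., 1992. Economic lot sizing: an $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. Operations Research 40, S145-S156.

Wagner, H. M., Whitin, T. M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89-96.

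Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43 (3), 441-466.

Zangwill, W. I., 1968. Minimum concave cost flows in certain networks. Management Science 14 (7), 429-450.
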